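\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\LL}{\mathcal L}

\title{A Short Verification of a Pairs-Trading Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the verification theorem of Song and Zhang
for pairs trading. In their model the spread is an Ornstein--Uhlenbeck process,
the trader holds one unit of it or none, each transaction has a fixed cost, and
trading ends at a stop-loss level. Given an ordered solution of their threshold
equations that meets several side conditions, the theorem identifies the value
functions and an optimal rule. We replace the buying and selling prices by one
shadow price between them. Every reward is then bounded by means of an integral
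over the holding times, and the threshold rule maximizes the integrand
pointwise. No induction over trades or remainder estimate is needed. A separate
elementary argument shows that the side conditions hold for every ordered
solution.

\medskip\noindent
{\bf Key words:} pairs trading, stop-loss, shadow price, verification theorem
\end{abstract}

\section{Introduction}

A pairs trader buys one stock and shorts a related one, expecting the spread
between them to return to its usual level; see Gatev et al.\ \cite{GGR}.
Song and Zhang \cite{SZ} studied the timing of such trades for an
Ornstein--Uhlenbeck spread, a fixed transaction cost, and a stop-loss level $M$.
Their rule buys when the spread enters $[x_0,x_1]$ and sells when it leaves
$(M,x_2)$. Their main theorem states that the rule is optimal if the thresholds
solve the smooth-fit equations and satisfy several inequalities.

Their proof follows the approach of Zhang and Zhang \cite{ZZ}. Two candidate
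value functions, $v_0$ for a flat position and $v_1$ for a long one, are shown
to solve coupled variational inequalities. The argument then passes from one
function to the other at each trade. Verifications of this kind remain in use;
see Crawford Das et al.\ \cite{CTZ} and Xia and Yao \cite{XY}.
Among related works, Zervos et al.\ \cite{ZJA} solved a sequential trading
problem for general one-dimensional diffusions, and Bayraktar and Egami
\cite{BE} reduced optimal switching to coupled stopping problems. Leung and Li
\cite{LL} treated a single round trip with a stop-loss by concave majorants.
Ngo and Pham \cite{NP} used viscosity solutions for pairs trading with three
positions.

In this paper, we value all trades at the single price $w=v_1-v_0$. This price
lies between the proceeds of a sale and the cost of a purchase, so using it can
only help the trader. At this price, holding the spread earns an expected rate
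$g$, and no one can do better than to hold when $g>0$ and stay out when $g<0$.
The threshold rule does exactly that. Moreover, it trades only where $w$ agrees
with the actual price, cost included. Hence it is optimal.

The ingredients are known. A frictionless \emph{shadow price} inside the
bid--ask spread goes back to Jouini and Kallal \cite{JK} and Cvitani\'c and
Karatzas \cite{CK}, and Kallsen and Muhle-Karbe \cite{KM} used one to verify an
optimal portfolio. The difference of the two values in a switching problem is
known to solve a problem with two obstacles; see Hamad\`ene and Jeanblanc
\cite{HJ}, Dai et al.\ \cite{DZZ}, and Martyr \cite{Ma}. Our
Lemma~\ref{lem} and formula (\ref{potential}) are explicit instances of that
structure. Finally, gains from round trips are written as time integrals in
\cite[Lemma~1]{SZ} and \cite[Lemma~3.1]{NP}, with the spread itself in place of
$w$, to obtain a priori bounds. Ha and Jeon \cite{HaJ} use such a rewriting to
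normalize a switching problem, in which switching costs remain. Our
contribution is to observe that with $w$ the a priori bound is attained, so
that it proves the whole theorem. We are not aware of an earlier proof of the
theorem along these lines. None of the results just cited is used below.

The model is recalled in \S2. In \S3, we define the candidate value functions
and read off their properties. The theorem is stated and proved in \S4. In \S5,
which the proof does not need, we show that ordered solutions of the threshold
equations always satisfy the side conditions. Closing comments are in \S6.

\section{Problem Formulation}

Fix $a,\sigma,\rho,K>0$ and $b,M\in\mathbb R$. Let $W$ be a standard Brownian
motion for a filtration satisfying the usual conditions. The spread solves
\[
dZ_t=a(b-Z_t)\,dt+\sigma\,dW_t,\qquad Z_0=x\ge M.
\]
Trading ends at $\tau_M=\inf\{t\ge0: Z_t\le M\}$, which is a.s.\ finite because
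$Z$ is recurrent. The initial position is flat ($i=0$) or long ($i=1$). A
strategy $\Lambda_i$ is a sequence of stopping times
\[
0\le\tau^b_1\le\tau^s_1\le\tau^b_2\le\tau^s_2\le\cdots\le\tau_M,
\]
at which one unit is alternately bought and sold. When $i=1$, there is no first
purchase and we put $\tau^b_1=0$. The gain from the $n$th trade is
\[
G_n=\Big[e^{-\rho\tau^s_n}(Z_{\tau^s_n}-K)
-e^{-\rho\tau^b_n}(Z_{\tau^b_n}+K)\Big]I_{\{\tau^b_n<\tau_M\}},
\]
except that $G_1=e^{-\rho\tau^s_1}(Z_{\tau^s_1}-K)$ when $i=1$. As in
\cite{SZ}, the rewards and value functions are
\[
J_i(x,\Lambda_i)=\limsup_{N\to\infty}E\sum_{n=1}^N G_n,
\qquad V_i(x)=\sup_{\Lambda_i}J_i(x,\Lambda_i).
\]

Our only stochastic tool is Dynkin's formula. Write
\[
\LL f=\frac{\sigma^2}{2}f''+a(b-x)f'-\rho f .
\]
Call $f\in C^1([M,\infty))$ \emph{regular} if it is $C^2$ off a finite set and
$f'$, $f''$ are bounded. For regular $f$ and stopping times
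$\theta_1\le\theta_2\le\tau_M$,
\begin{equation}\label{dynkin}
Ee^{-\rho\theta_2}f(Z_{\theta_2})-Ee^{-\rho\theta_1}f(Z_{\theta_1})
=E\int_{\theta_1}^{\theta_2}e^{-\rho t}\LL f(Z_t)\,dt .
\end{equation}
Indeed, It\^o's formula holds for functions with an absolutely continuous
derivative \cite[Problem~3.7.3]{KS}. The stochastic integral is an
$L^2$-bounded martingale, since its integrand is $O(e^{-\rho t})$. Also,
$E\int_0^{\tau_M}e^{-\rho t}|\LL f(Z_t)|\,dt<\infty$, since $\LL f$ grows at
most linearly and $\sup_tE|Z_t|<\infty$. Thus every term in (\ref{dynkin}) is
integrable, and so is every $G_n$ (take $f(x)=x$). Because $Z_t$ has a density
for $t>0$, the values of $\LL f$ on a finite set are irrelevant, and we ignore
them.

\section{Properties of the Candidate Value Functions}

We first recall the construction in \cite{SZ}. Let $\kappa=\sqrt{2a}/\sigma$ and
\[
\phi_1(x)=\int_0^\infty t^{\rho/a-1}e^{-t^2/2+\kappa(x-b)t}\,dt,\qquad
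\phi_2(x)=\int_0^\infty t^{\rho/a-1}e^{-t^2/2-\kappa(x-b)t}\,dt.
\]
Integration by parts gives $\LL\phi_1=\LL\phi_2=0$. Both functions are
positive, $\phi_1'>0>\phi_2'$, and $\phi_2'$, $\phi_2''$ are bounded on
$[M,\infty)$. Let $\phi$ be the row vector $(\phi_1,\phi_2)$. The matrix $\Phi$
with rows $\phi$ and $\phi'$ has negative determinant, so we may define
\[
P_1(y)=\Phi^{-1}(y)\binom{y+K}{1},\qquad P_2(y)=\Phi^{-1}(y)\binom{y-K}{1}.
\]
In words, $x\mapsto\phi(x)P_1(y)$ and $x\mapsto\phi(x)P_2(y)$ are the solutions
of $\LL h=0$ tangent at $y$ to the lines $x+K$ and $x-K$, respectively.

The thresholds are required to satisfy
\begin{equation}\label{thresholds}
M<x_0\le x_1<x_2,\qquad \phi(M)P_1(x_0)=M-K,\qquad P_1(x_1)=P_2(x_2).
\end{equation}
Given such a triple, put
\begin{equation}\label{constants}
A_2=\frac{M-K-\phi(M)P_2(x_2)}{\phi_2(M)},\qquad
C=\binom{0}{A_2}+P_2(x_2),\qquad B=C-P_1(x_0),
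\end{equation}
and define
\begin{equation}\label{candidates}
v_0=\begin{cases}
\phi B&\text{on }[M,x_0),\\
\phi C-x-K&\text{on }[x_0,x_1),\\
A_2\phi_2&\text{on }[x_1,\infty),
\end{cases}
\qquad
v_1=\begin{cases}
\phi C&\text{on }[M,x_2),\\
A_2\phi_2+x-K&\text{on }[x_2,\infty).
\end{cases}
\end{equation}
With $w=v_1-v_0$, the side conditions are
\begin{gather}
x_1\le\frac{ab-\rho K}{\rho+a},\qquad x_2\ge\frac{ab+\rho K}{\rho+a},
\label{signs}\\
|w(x)-x|\le K\quad\text{on }(M,x_0)\cup(x_1,x_2).\label{band}
\end{gather}

\begin{rem}
These are the hypotheses of \cite[Theorem~1]{SZ}, without the further
assumption $v_0\ge0$ made there. The order of the thresholds is part of the
construction in \cite[\S3]{SZ}. The formulas of that paper also contain the
vector $R=\Phi^{-1}(\phi_2,\phi_2')^T$. It is identically $(0,1)^T$, because
$(\phi_2,\phi_2')^T$ is the second column of $\Phi$. Hence, in the numbering of
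the arXiv version, their (18) and (22) are the equations in (\ref{thresholds}),
their (21), (16), and (14) are (\ref{constants}), and their (28) is
(\ref{band}).
\end{rem}

\begin{lem}\label{lem}
Assume {\rm(\ref{thresholds})}, {\rm(\ref{signs})}, and {\rm(\ref{band})}. Then
$w$ and $v_0$ are regular. Moreover, with $g=\LL w$ and $g^+=\max(g,0)$:
\begin{itemize}
\item[\rm(a)] $x-K\le w(x)\le x+K$ on $[M,\infty)$, with equality on the right
on $[x_0,x_1]$ and on the left on $\{M\}\cup[x_2,\infty)$;
\item[\rm(b)] $g\ge0$ on $(M,x_2)$, and $g\le0$ outside $[x_0,x_1]$;
\item[\rm(c)] $\LL v_0=-g^+$ and $v_0(M)=0$.
\end{itemize}
\end{lem}

\begin{proof}
Subtraction in (\ref{candidates}) gives
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccc}
 &[M,x_0)&[x_0,x_1)&[x_1,x_2)&[x_2,\infty)\\ \hline
w&\phi P_1(x_0)&x+K&\phi P_2(x_2)&x-K\\
g&0&ab-\rho K-(\rho+a)x&0&ab+\rho K-(\rho+a)x
\end{array}
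\]
By (\ref{thresholds}), adjacent pieces of $w$ are tangent and $w(M)=M-K$. So
$w$ is regular, (a) follows from (\ref{band}), and (b) follows from
(\ref{signs}). Next, $v_0=\phi C-w$ on $[M,x_2)$ and $v_0=A_2\phi_2$ on
$(x_1,\infty)$. These intervals overlap, so $v_0$ is regular. On the first,
$\LL v_0=-g$ and $g\ge0$; on the second, $\LL v_0=0$ and $g\le0$. Finally,
$\phi(M)C=M-K$ by (\ref{constants}), so $v_0(M)=0$.
\end{proof}

\section{A Verification Theorem}

\begin{thm}[Song and Zhang]\label{main}
Let $(x_0,x_1,x_2)$ satisfy {\rm(\ref{thresholds})}, {\rm(\ref{signs})}, and
{\rm(\ref{band})}. Then $v_i=V_i$ on $[M,\infty)$ for $i=0,1$, and the
following strategy $\Lambda_i^*$ is optimal. Put $\tau^{s*}_0=0$ and, for
$n\ge1$,
\begin{align*}
\tau^{b*}_n&=\inf\{t\ge\tau^{s*}_{n-1}:Z_t\in[x_0,x_1]\}\wedge\tau_M,\\
\tau^{s*}_n&=\inf\{t\ge\tau^{b*}_n:Z_t\notin(M,x_2)\}\wedge\tau_M,
\end{align*}
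except that $\tau^{b*}_1=0$ when $i=1$.
\end{thm}

After the first transaction, \cite{SZ} writes $>$ for $\ge$ in these infima.
The times are the same, because the buying and selling sets are closed and
disjoint.

\begin{proof}
\emph{Step 1: the upper bound.}
By (\ref{dynkin}) and Lemma~\ref{lem}(c),
\begin{equation}\label{potential}
v_0(x)=E\int_0^{\tau_M}e^{-\rho t}g^+(Z_t)\,dt .
\end{equation}
Take any $\Lambda_i$, and let $H=\bigcup_n[\tau^b_n,\tau^s_n)$ be its set of
holding times. With $S_t=e^{-\rho t}w(Z_t)$, Lemma~\ref{lem}(a) gives, term by
term,
\begin{equation}\label{shadow}
\sum_{n=1}^N G_n\le i\,w(x)+\sum_{n=1}^N\big(S_{\tau^s_n}-S_{\tau^b_n}\big).
\end{equation}
Here a purchase time equal to $\tau_M$ contributes zero to both sides, and for
$i=1$ the term $w(x)$ cancels $S_{\tau^b_1}=S_0$. Take expectations, apply
(\ref{dynkin}) to $w$, and let $N\to\infty$ by dominated convergence:
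\begin{equation}\label{chain}
\begin{aligned}
J_i(x,\Lambda_i)&\le i\,w(x)+E\int_He^{-\rho t}g(Z_t)\,dt\\
&\le i\,w(x)+E\int_0^{\tau_M}e^{-\rho t}g^+(Z_t)\,dt=v_i(x).
\end{aligned}
\end{equation}

\emph{Step 2: equality for $\Lambda^*_i$.}
This strategy buys only in $[x_0,x_1]$ and sells only in
$\{M\}\cup[x_2,\infty)$. By Lemma~\ref{lem}(a), equality holds in
(\ref{shadow}), and hence in the first line of (\ref{chain}). The trading times
of $\Lambda_i^*$ increase to $\tau_M$, since a continuous path crosses
$[x_1,x_2]$ only finitely often in bounded time. Therefore, for $t<\tau_M$, we
have $Z_t\in(M,x_2)$ if $t\in H$ and $Z_t\notin[x_0,x_1]$ if $t\notin H$.
Lemma~\ref{lem}(b) gives $I_H(t)g(Z_t)=g^+(Z_t)$, so equality holds in the
second line too.
\end{proof}

\begin{rem}
The usual verification, however it is arranged, follows the candidate value of
the current position, and so changes function at each trade. After $N$ trades
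it leaves the remainder $Ee^{-\rho\tau^s_N}v_0(Z_{\tau^s_N})$. This must be
bounded below for all strategies, which is the role of the assumption $v_0\ge0$
in \cite{SZ}, and shown to tend to zero for the optimal one. Here the process
$S$ is the same for all strategies and no such remainder arises. The one chain
(\ref{chain}) gives the bound and its attainment for both initial positions,
and $v_0\ge0$ is a consequence of (\ref{potential}).
\end{rem}

\section{Conditions on the Thresholds}

In \cite{SZ}, conditions (\ref{signs}) and (\ref{band}) are left to be checked
for each set of parameters. A maximum principle makes this unnecessary.

\begin{prop}\label{auto}
Every triple satisfying {\rm(\ref{thresholds})} also satisfies
{\rm(\ref{signs})} and {\rm(\ref{band})}. Thus the conclusions of
Theorem~\ref{main} hold under {\rm(\ref{thresholds})} alone.
\end{prop}

\begin{proof}
Let $h$ be a linear combination of $\phi_1$ and $\phi_2$, and put $u=h-x$ and
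$p=u'$. The equation $\LL h=0$ and its derivative read
\begin{align}
\tfrac12\sigma^2p'+a(b-x)p&=\rho u+(\rho+a)x-ab,\label{ode1}\\
\tfrac12\sigma^2p''+a(b-x)p'&=(\rho+a)(p+1).\label{ode2}
\end{align}
By (\ref{ode2}), $p$ has no positive local maximum. Hence $p\le0$ between any
two of its zeros.

First take $h=\phi P_1(x_1)=\phi P_2(x_2)$. Then $p(x_1)=p(x_2)=0$, so $p\le0$
on $[x_1,x_2]$. Thus $u$ decreases there from $K$ to $-K$, which gives
(\ref{band}) on $(x_1,x_2)$. Also $p'(x_1)\le0\le p'(x_2)$, and by (\ref{ode1})
this is (\ref{signs}).

Now take $h=\phi P_1(x_0)$, so that $u(M)=-K$, $u(x_0)=K$, and $p(x_0)=0$.
Since $x_0\le x_1$, (\ref{ode1}) and (\ref{signs}) give $p'(x_0)\le0$. If
$p'(x_0)=0$, then $p''(x_0)>0$ by (\ref{ode2}). In either case $p>0$ just to
the left of $x_0$, so $p$ has no zero below $x_0$. Thus $u$ increases on
$[M,x_0]$ from $-K$ to $K$, which gives (\ref{band}) on $(M,x_0)$.
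\end{proof}

\begin{rem}
The equation $P_1(x_1)=P_2(x_2)$ does not involve $M$. This accounts for the
insensitivity of $x_1$ and $x_2$ to the stop-loss level observed numerically in
\cite[Table~4]{SZ}.
\end{rem}

\section{Conclusion}

Valuing trades at the shadow price $v_1-v_0$ reduces the theorem of Song and
Zhang to Dynkin's formula and the inequality $I_Hg\le g^+$. Their side
conditions, including $v_0\ge0$, follow from the threshold equations and the
order of the thresholds. Like the original theorem, these results start from a
given solution of (\ref{thresholds}); they do not assert that one exists for
all parameters.

\end{document}
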